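# The divisor law for cyclic Weyl rank holds exactly in dimensions with 2-dense divisors

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $u_d(s)$ be the least rank of a nonzero complex $d\times d$ matrix with at most $s$ nonzero cyclic Weyl coefficients. Eriksson proved that, for even $d=2^a3^b$, this rank equals $d$ divided by the largest divisor of $d$ not exceeding $s$. We find all dimensions in which this divisor law holds for every $s$. They are the integers whose consecutive divisors have ratio at most 2. These integers include all factorials and asymptotically outnumber the primes.

The main step is a sharp commutation threshold. If the Weyl support lies in no coset of a commuting subgroup, then support size times rank is at least $2d$ for odd $d$, and at least $3d/2$ for even $d$. It follows that, in every dimension, the operator and scalar profiles agree whenever either is below $2d/s$. The proof uses a determinantal random basis to find a nonzero translation that moves at most three labels out of the support. The full profile in general dimension is not determined.

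## 1 Profiles and the main results

Write $\omega_d=\exp(2\pi i/d)$, and define $Xe_j=e_{j+1}$ and $Ze_j=\omega_d^je_j$ for $j\in\mathbb Z/d$. The Weyl matrices $X^aZ^b$ form a basis of $M_d(\mathbb C)$. Let $s_W(C)$ be the number of basis elements occurring in $C$. For integers $s\ge1$, put

$$u_d(s)=\min\{\operatorname{rank}C: C\ne0,\ s_W(C)\le s\},\qquad Q_d(s)=\max\{q:q\mid d,\ q\le s\}.$$

Eriksson [1] proved the *divisor law* $u_d(s)=d/Q_d(s)$ for even $d=2^a3^b$, and observed that it fails for $d=10$. We ask which property of $d$ is responsible. The answer depends on the gaps between divisors and allows arbitrarily many large prime factors. Call $d$ *2-dense* if its divisors $1=d_1<d_2<\dots$ satisfy $d_{i+1}\le2d_i$.

**Theorem 1 (Divisor law).** *The identity $u_d(s)=d/Q_d(s)$ holds for all $s\ge1$ if and only if $d$ is 2-dense.*

Write $d=p_1\cdots p_k$ with primes $p_1\le\dots\le p_k$. By a criterion of Tenenbaum, $d$ is 2-dense exactly when $p_i\le2p_1\cdots p_{i-1}$ for all $i$. Factorials, primorials and even perfect numbers therefore qualify. Weingartner showed that there are $(1.2248\ldots+o(1))\,x/\log x$ such integers up to $x$. For both facts see [2, Section 1.2]. By comparison, only $O(\log^2x)$ integers up to $x$ have the form $2^a3^b$.

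For arbitrary $d$, define

$$\theta_d(s)=\min\Big\{\prod_i(p_i+1-r_i):\ r_i\in\{1,\dots,p_i\},\ \prod_ir_i\le s\Big\}.$$

This is the scalar profile, obtained by allowing only diagonal matrices in the definition of $u_d$.

**Theorem 2 (Profile up to twice the product bound).** *For all $d,s\ge1$,*

$$\min\{\theta_d(s),\,2d/s\}\le u_d(s)\le\theta_d(s).$$

*In particular, $u_d(s)=\theta_d(s)$ whenever $\theta_d(s)\le\lceil2d/s\rceil$.*

Say that $C$ has *commuting support* if it is a Weyl matrix times a linear combination of pairwise commuting Weyl matrices.

**Theorem 3 (Commutation threshold).** *Let $d\ge2$. The minimum of $s_W(C)\operatorname{rank}C$ over matrices without commuting support is $2d$ if $d$ is odd, and $3d/2$ if $d$ is even.*

The scalar profile comes from Tao's theorem [3], Meshulam's subgroup–quotient inequality [4], and the prime-power constructions in [5]. We claim no novelty for it. Feng, Hollmann and Xiang [6] sharpen the scalar product bound by a term involving the periods of the support.

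For operators, [1] reduces $u_d$ to the part of $d$ coprime to 6 and leaves that residual profile open. The earlier results reported there concern prime-power dimensions and small budgets. Our contribution is a lower bound with no restriction on the prime factors of $d$.

In rank one, the inequality $s_W(C)\ge d$ appears in Krahmer, Pfander and Rashkov [7], and Nicola [8] classified the equality cases. Corollary 9 gives the next possible support size. Yin [9], as described in [1], studies Hermitian traceless matrices of rank two. Corollary 8 gives the minimum support for arbitrary complex matrices of rank at most two.

## 2 Twisted group algebras and three rank bounds

The induction passes to subgroups and quotients of the label group, so we need a wider setting. Let $G$ be a finite abelian group. A *twisted group algebra* $A$ of $G$ is a $C^*$-algebra with a basis of unitaries $W_x$, $x\in G$, such that $W_0=1$ and $W_xW_y$ is a scalar multiple of $W_{x+y}$. We declare this basis orthonormal.

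The relation $W_xW_y=[x,y]W_yW_x$ defines an alternating bicharacter. A subgroup $K$ is *isotropic* if $[K,K]=1$, and *central* if $[K,G]=1$. Cyclic subgroups are isotropic. We write $A_K$ for the span of the $W_x$ with $x\in K$.

For $f\in A$ with support $S\subseteq G$, put

$$s=|S|,\qquad \rho=\rho(f)=\frac{\dim Af}{|G|},\qquad \kappa=\kappa(f)=s\rho.$$

Since $A$ is a sum of matrix algebras, the spaces $Af$, $fA$ and $Af^*$ have equal dimension. The support is *commuting* if it lies in a coset of an isotropic subgroup.

For $A=M_d(\mathbb C)$ and $G=(\mathbb Z/d)^2$, we have $\rho(C)=\operatorname{rank}C/d$. In this case every isotropic subgroup $K$ has order dividing $d$, because $K\subseteq K^\perp$ and $|K||K^\perp|=d^2$.

We use two reductions throughout.

* Multiplying by some $W_x$, or replacing $G$ by a subgroup containing $S$, changes neither $s$ nor $\rho$. We may therefore make $f$ *normalized*: $0\in S$ and $S$ generates $G$. Its support is then commuting exactly when $A$ is commutative.
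* Let $K$ be central and let $E$ be a minimal idempotent of $A_K$. Then $EA$ is a twisted group algebra of $G/K$ with the induced bicharacter. Regarding $Ef$ as an element of $EA$ divides its support size by $|K|$ and multiplies its $\rho$ by $|K|$. Its support there lies in the image of $S$. In $A$ we have $\rho(f)=\sum_E\rho(Ef)$.

We also use Tao's theorem [3] in the following form. If $p$ is prime, a polynomial of degree less than $p$ with exactly $t\ge1$ nonzero terms vanishes at no more than $t-1$ of the $p$th roots of unity.

From now on $f\ne0$. A *period* of $S$ is an element $g$ with $S+g=S$.

**Lemma 4 (Supports and periods).** *If a subspace $U$ of $Af$ or of $fA$ is supported in $V\subseteq G$, then $\dim U\le\rho|V|$. In particular $\kappa\ge1$.*

*If $f$ is normalized and $\kappa<2$, then the group $H$ of periods of $S$ is central, and $f=Ef$ for a minimal idempotent $E$ of $A_H$.*

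*Proof.* The orthogonal projection onto $Af$ commutes with left multiplication by every $W_x$, so all its diagonal entries equal $\rho$. It dominates the projection onto $U$. Summing diagonal entries over $V$ gives the first claim. The argument for $fA$ is symmetric.

Now let $g\in H$. The elements $W_gf$ and $fW_g$ are supported in $S$, and $\rho s<2$, so both are multiples of $f$. Hence $[g,x]$ is constant for $x\in S$. Since $0\in S$ and $S$ generates $G$, the element $g$ is central. Finally, $A_Hf$ is one-dimensional, which gives $f=Ef$. □

For a subgroup $K$, let $\bar S$ be the image of $S$ in $G/K$. The *fibres* of $f$ are its restrictions $f_a$ to the cosets $a\in\bar S$. Write $s_a$ for their support sizes.

**Lemma 5 (Triangular minors).** *Put $N=|G/K|$ and $T=|\bar S|$.*

1. *Every fibre satisfies $\rho(f)\ge\rho(f_a)/T$. Consequently, if $\kappa<2$, a coset containing more than three quarters of $S$ contains all of $S$.*
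2. *Suppose $f$ is normalized, $N$ is odd and $2\le T<N$. Then every fibre satisfies $\rho(f)\ge\alpha_T\,\rho(f_a)$, where*
$$\alpha_2=\tfrac23,\qquad\alpha_3=\tfrac25,\qquad\alpha_T=\tfrac1{T-1}\quad(T\ge4).$$
*If $T=3$, some fibre satisfies $\rho(f)\ge\frac12\rho(f_a)$.*

*Proof.* Fix $a$. Form the digraph on $G/K$ with arcs $y\to y+c-a$ for $c\in\bar S\setminus\{a\}$. Let $Y$ be a vertex set inducing no directed cycle.

For $y\in Y$, choose $x$ in the coset $y-a$. The space $W_xA_Kf\subseteq Af$ is supported on $y$ and its out-neighbours. Its restriction to $y$ is $W_xA_Kf_a$, of dimension $|K|\rho(f_a)$. In a topological ordering of $Y$ these restrictions form a block triangular system. Therefore

$$\rho(f)\ge\frac{|Y|}{N}\,\rho(f_a).$$

We apply the directed Brooks theorem of Mohar and Harutyunyan–Mohar; see [10, Theorem 1.2]. A connected digraph with all in- and out-degrees equal to $\Delta$ can be partitioned into $\Delta+1$ acyclic sets. Moreover, $\Delta$ sets suffice unless the digraph is a directed cycle, a symmetric odd cycle, or a complete symmetric digraph. Here $\Delta=T-1$, and applying the first assertion to each component gives the constant $1/T$.

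Suppose $T\ge2$ and one fibre has more than $3s/4$ labels. Another fibre then has $s_a<s/(4(T-1))\le s/(2T)$. Lemma 4 gives $\rho\ge1/(Ts_a)>2/s$. This proves part 1.

In part 2 the digraph is connected and not complete. If $T=2$, it is a directed $N$-cycle, and we delete one vertex. If $T\ge3$, we get the constant $1/(T-1)$ unless the digraph is a symmetric odd cycle. In that case $\bar S=\{a-y,a,a+y\}$ and $N\ge5$, and alternate vertices give $|Y|=(N-1)/2\ge2N/5$.

If two of the three points were such midpoints, then $3y=0$. The set $\bar S$ would be a coset of order 3, forcing $N=3=T$. So some fibre has constant $1/2$. □

Put $b(g)=|(S+g)\setminus S|$. The next lemma controls supports of unbounded size.

**Lemma 6 (An almost period).** *Suppose $s\ge2$, $\kappa<2$, and $S$ has no nonzero period. Then $\rho\ge2/(s+1)$, and some $g\ne0$ satisfies*

$$b(g)\le\min\{3,(s+1)/2\}.$$

*Proof.* Let $M$ be the matrix of the orthogonal projection onto $Af^*$, and let $k=\rho|G|$ be its rank. Its kernel is $\{h\in A:hf=0\}$. Write $M_Y$ for the principal submatrix on $Y\subseteq G$. For a $k$-element set $B$, the translates $W_tf$ with $t\in B$ form a basis of $Af$ exactly when $\det M_B>0$.

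Choose $B$ at random with probability $\det M_B$. Factor $M=VV^*$ with $V^*V=1_k$. The Cauchy–Binet formula shows that these probabilities sum to one, and that

$$\mathbb E\,z^{|B\cap Y|}=\det\big(1+(z-1)M_Y\big).\tag{1}$$

The matrix $M$ commutes with left multiplication by each $W_x$. Hence $|M(x,y)|$ depends only on $y-x$, and all the matrices $M_{x-S}$ are unitarily equivalent. The vector $f^*$ is supported on $-S$ and is fixed by $M$. So $M_{-S}$ has eigenvalues $1,\mu_1,\dots,\mu_{s-1}$, with

$$\mu_i\ge0,\qquad\sigma:=\sum_i\mu_i=\kappa-1<1.$$

A point $x$ lies in exactly $|B\cap(x-S)|$ of the sets $t+S$, $t\in B$. By (1), it is covered exactly once with probability $\prod_i(1-\mu_i)$.

Two distinct points $x,y$ that are each covered once cannot be covered by the same translate. Otherwise the coefficients at $x$ and $y$ would be nonzero multiples of one another as functionals on $Af$. Evaluating them on every $W_tf$ would make $x-y$ a period of $S$. Thus at most $k$ points are covered once, and taking expectations gives

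$$\prod_i(1-\mu_i)\le\rho.\tag{2}$$

The product is at least $1-\sigma=2-s\rho$. This proves $\rho\ge2/(s+1)$.

Let $\beta=\min_{g\ne0}b(g)$. Using $M^2=M$ and $b(g)=b(-g)$, we find

$$\mathcal E:=\sum_i\mu_i(1-\mu_i)=\sum_{x\in-S,\ y\notin-S}|M(x,y)|^2=\sum_{g\ne0}b(g)|M(0,g)|^2\ge\beta\rho(1-\rho).\tag{3}$$

Here $\rho<2/s\le1$. Cauchy–Schwarz gives

$$\mathcal E\le\sigma-\frac{\sigma^2}{s-1}=\frac{\sigma s(1-\rho)}{s-1},\qquad\text{so}\qquad\beta\le\frac{s^2}{s-1}\cdot\frac{\kappa-1}{\kappa}<\frac{s^2}{2(s-1)}\le\frac{s+2}2.$$

Hence $2\beta\le s+1$. This also gives $\beta\le3$ when $s\le6$.

For $s\ge7$, use the inequality $(1-\mu)\exp(\mu)\ge1-\mu^2$ together with (2):

$$\mathcal E\le1-\sum_i\mu_i^2\le\prod_i(1-\mu_i^2)\le\exp(\sigma)\prod_i(1-\mu_i)\le\mathrm e\rho.$$

Since $\rho<2/7$, inequality (3) gives $\beta<7\mathrm e/5<4$. □

The count of once-covered points is the usual one for separating systems and identifying codes [11]. Formula (1) and the variance identity in (3) are standard for determinantal processes [12]. It is their combination that produces the almost period.

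## 3 Upper bounds and extremal matrices

For $q\mid d$, the matrix $P_q=\sum_{j=0}^{q-1}Z^{jd/q}$ is nonzero exactly at the diagonal positions divisible by $q$. It has $q$ terms and rank $d/q$. Thus $u_d(s)\le d/Q_d(s)$ for every $d$.

In the definition of $\theta_d$, call an index *interior* if $1<r_i<p_i$. Suppose two interior indices have the same prime $p$ and values $r,r'$. Replace these values by $(1,r+r'-1)$ if $r+r'\le p+1$, and by $(r+r'-p,p)$ otherwise. The sum is unchanged and the values move apart, so neither $rr'$ nor $(p+1-r)(p+1-r')$ increases. Hence *some minimizing tuple has at most one interior index for each prime*.

For $d=p^k$, such a tuple consists of $a<k$ entries equal to $p$, one further entry $r$, and ones. Let $F$ be a polynomial of degree $r-1$ whose zeros are distinct $p$th roots of unity. Then

$$P_{p^a}\,F\big(Z^{p^{k-a-1}}\big)$$

has at most $p^ar$ terms and rank $p^{k-a-1}(p+1-r)$. Under the Chinese remainder identification, tensor products of these diagonal matrices multiply both quantities. This proves $u_d(s)\le\theta_d(s)$.

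For Theorem 3, recall that the Weyl coefficients of a matrix are the Fourier coefficients of its cyclic diagonals. The matrix $e_0(e_0+e_1)^*$ therefore has rank one and $2d$ terms.

For even $d$, take $vv^*$ with $v=e_0+2e_{d/2}$. Its two occupied diagonals have transforms proportional to $1+4(-1)^b$ and $2+2(-1)^b$. It has rank one and $3d/2$ terms. Neither support is commuting, since each has more than $d$ elements.

## 4 Lower bounds by induction

### 4.1 The commutation threshold

The following statement completes Theorem 3.

**Proposition 7.** *If the support of $f$ is not commuting, then $\kappa(f)\ge3/2$. If in addition $|G|$ is odd, then $\kappa(f)\ge2$.*

*Proof.* Suppose $\kappa<2$. Normalize $f$, and pass to the quotient by its periods using Lemma 4. This preserves $\kappa$ and the noncommutativity of $A$, and leaves a support with no nonzero period. Since $G$ is not cyclic, $s\ge3$. Lemma 6 gives $\kappa\ge2s/(s+1)\ge3/2$.

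For the second assertion, take a counterexample with $|G|$ odd and minimal. We may again assume that $f$ is normalized and that $S$ has no nonzero period. Take $g$ from Lemma 6 and put

$$b=b(g),\qquad K=\langle g\rangle,\qquad m=|K|,\qquad N=|G/K|,\qquad T=|\bar S|.$$

Then $m$ and $N$ are odd and at least 3, and $T\ge2$.

Rescale $W_g$ so that $W_g^m=1$. Let $E_i$ be its spectral projection for the eigenvalue $\omega_m^i$, and set

$$I=\{i:E_if\ne0\},\qquad J=\{j:fE_j\ne0\}.$$

Both sets have at least two elements, because $g$ is not a period.

**Case 1: $|I|=|J|=2$ and $g$ is not central.** The element

$$f^{(\delta)}=\sum_{i-j=\delta}E_ifE_j$$

is the restriction of $f$ to the labels $x$ with $[g,x]=\omega_m^\delta$. These elements have disjoint supports, and at least two of them are nonzero.

Call $\delta$ *good* if $0<\rho(f^{(\delta)})\le\rho$. By Lemma 4, each good $\delta$ accounts for at least $1/\rho$ labels. Two good values would therefore give $\kappa\ge2$.

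A value carrying exactly one nonzero block $E_ifE_j$ is good. So we may assume that some $\delta=i_1-j_1=i_2-j_2$ carries two nonzero blocks. The other two positions have differences $\delta\pm(j_1-j_2)$, and these are distinct because $m$ is odd. If both positions hold nonzero blocks, both differences are good. Otherwise exactly one does, and its difference is good. Then $f$ is block triangular, so $\delta$ is good as well. This excludes Case 1.

**Case 2: $|I|=|J|=2$ and $g$ is central.** Write $I=\{i_1,i_2\}$. Regard $f_1=E_{i_1}f$ and $f_2=E_{i_2}f$ as elements of twisted group algebras of $G/K$. Let their supports be $V_1,V_2$, of sizes $t_1\le t_2$. Put $v=|V_1\cap V_2|$ and $\kappa_j=\kappa(f_j)$.

The difference $i_1-i_2$ generates $\mathbb Z/m$, since otherwise a nonzero element of $K$ would be a period. A nonzero combination of $E_{i_1}$ and $E_{i_2}$ therefore has at most one zero coefficient. Fibres over $V_1\cap V_2$ have at least $m-1\ge2m/3$ labels, and all other fibres have $m$. Hence

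$$\kappa\ge\Big(t_1+t_2-\frac43v\Big)\Big(\frac{\kappa_1}{t_1}+\frac{\kappa_2}{t_2}\Big).$$

The first factor is at least $2t_2/3$. So $\kappa_1+\kappa_2<3$, and both $\kappa_j$ are less than 2. If $v\le3t_1/4$, the first factor is at least $t_2$, which gives $\kappa\ge2$. Thus $v>3t_1/4$.

By minimality of $G$, the set $V_2$ lies in a coset of an isotropic subgroup of $G/K$. By Lemma 5(1) applied to $f_1$, that coset also contains $V_1$. It contains $\bar S$, so it is all of $G/K$. Then $A$ is commutative, a contradiction.

**Case 3: $r:=\max(|I|,|J|)\ge3$.** One of the spaces $A_Kf$ and $fA_K$ has dimension $r$. It is supported in $S+K$, and its translates of $f$ by $0,g,2g$ are independent. These three translates together occupy at most $s+2b$ labels. Lemma 4 and $\rho<2/s$ give

$$s<4b\le12,\qquad rs<2mT.\tag{4}$$

Each coset of $K$ is a cycle under addition of $g$. The number $b$ counts the maximal runs of consecutive labels in the fibres that are not full cosets. So at most three fibres are not full. It follows that

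$$s\ge\max\{5,\ m(T-3)+3\}\qquad\text{if }T\ge3.\tag{5}$$

To see the bound 5 when $T=3$, note that either some fibre is full, or $b=3$ and $s\ge2b-1$.

Call a fibre a *segment* if it is a single run or a full coset. A segment is a basis unitary times a polynomial of degree $s_a-1$ in $W_g$, so

$$\rho(f_a)\ge1-\frac{s_a-1}{m}.\tag{6}$$

If $m$ is prime, Tao's theorem gives (6) for every fibre.

**Case 3a: $T=N$.** If $N\ge5$, then (4) and (5) force $m=3$ and $N=5$, which makes $G$ cyclic. So $N=3$, and $G=\langle g,x\rangle$ with $3x\in K$. The commutator $[g,x]$ has order 3. Therefore $3\mid m$, and $K'=\langle3g\rangle$ is central of index 9.

For each minimal idempotent $E$ of $A_{K'}$, the algebra $EA$ is $M_3(\mathbb C)$ with its Weyl basis. We may take $EW_g$ diagonal. The three fibres of $f$ then become the three cyclic diagonals of $Ef$.

All three fibres are segments. This is automatic if $m=3$. If $m\ge9$, either no fibre is full and each is a single run, or the sizes are $9,1,1$.

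A segment of length at most 3 injects into $G/K'$, and the smallest fibre has such a length. Hence every $Ef$ is nonzero, and $\rho\ge1/3$. With (5) this forces $s=5$. Every $Ef$ then has exactly five Weyl terms, one of which is alone on its diagonal.

Such a $3\times3$ matrix cannot have rank one. Suppose it did, and divide by the lone term. The entries then have the form $v_i/v_j$. Up to a cyclic shift, the other two diagonals are $w_j=v_{j+1}/v_j$ and $1/w_j$, and together they have four nonzero Fourier coefficients. If one of $w,1/w$ has a single coefficient, so does the other. If $w_j=\omega_3^{cj}(y+z\omega_3^j)$ with $yz\ne0$, then

$$\frac1{w_j}=\omega_3^{-cj}\,\frac{y^2-yz\,\omega_3^j+z^2\omega_3^{2j}}{y^3+z^3}$$

has three coefficients. A total of four is impossible. Thus every $Ef$ has rank at least two, so $\rho\ge2/3$ and $\kappa>2$.

**Case 3b: $T<N$ and some fibre is a singleton.** That fibre is invertible, so Lemma 5(2) gives $\kappa\ge\alpha_Ts$. For $T=2$ we have $s\ge3$, and for $T=3$ we have $s\ge5$. For $T\ge4$, inequality (5) gives $s\ge3T-6\ge2(T-1)$. In each case $\kappa\ge2$.

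**Case 3c: $T<N$ and no fibre is a singleton.** Now $s\ge2T$, so (4) gives $m>r\ge3$. Hence $m\ge5$.

Suppose first that $T=2$. Since $b\le3$, one fibre is a segment. Let $\ell\ge2$ be its length. If $\ell\le m-2$, Lemma 5(2) and (6) give

$$\kappa\ge\frac{2(\ell+2)(m+1-\ell)}{3m}\ge2.$$

The last inequality follows from concavity by checking $\ell=2$ and $\ell=m-2$.

If $\ell\ge m-1$, then $s>m$, and the other fibre has $\rho(f_a)\le\frac32\rho<3/m$. As $m\rho(f_a)$ is an integer, Lemma 4 gives $s_a\ge m/2$. Since $m$ is odd, $s\ge(3m-1)/2$. This contradicts the bound $3s<4m$ from (4).

Suppose finally that $T\ge3$. If some fibre is full, then $m\le11-4$, so $m$ is prime. Otherwise $T=3$ and all fibres are segments. In either case (6) applies to every fibre. The smallest fibre has size 2 or 3. If $T\ge4$, then $s\ge5(T-3)+6$, which forces $T=4$ and $s=11$. Lemma 5(2) gives the following bounds.

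| $T$ | smallest fibre | $s$ | lower bound for $\kappa$ |
|---|---|---|---|
| 4 | 2 | $11$ | $11\cdot\frac13\cdot\frac45$ |
| 3 | 3 | $\ge9$ | $9\cdot\frac25\cdot\frac35$ |
| 3 | 2 | $\ge7$ | $7\cdot\frac25\cdot\frac45$ |
| 3 | 2 | $6$ | $6\cdot\frac12\cdot\frac45$ |

In the last row all fibres have size 2, and we use one with constant $1/2$. Each bound exceeds 2, so no counterexample exists. □

### 4.2 The profile

Put $\Theta_n(s)=\min\{\theta_n(s)/n,\,2/s\}$. This function is nonincreasing in $s$ and at most 1. For a prime $p$ and $1\le r\le p$,

$$\Theta_{pn}(s)\le\frac rp\,\Theta_n(t)\qquad\text{whenever }(p+1-r)t\le s.\tag{7}$$

For the first term of the minimum, append the entry $p+1-r$ to a tuple. For the second, use $r(p+1-r)\ge p$.

We prove the following claim by induction on $|G|$: *if every isotropic subgroup has order dividing $n$, then $\rho(f)\ge\Theta_n(s)$.* For $G=(\mathbb Z/d)^2$ and $n=d$, this is the lower bound of Theorem 2. We may assume that $f$ is normalized and $G\ne0$.

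Suppose $G$ has a central subgroup $K$ of prime order $p$. Isotropic subgroups of $G/K$ have order dividing $n/p$. Let $T$ be the number of fibres, and let $r$ be the number of minimal idempotents $E\in A_K$ with $Ef\ne0$. By Tao's theorem, each fibre has at least $p+1-r$ labels, so $(p+1-r)T\le s$. Each nonzero $Ef$ has at most $T$ labels in $G/K$. Induction and (7) give

$$\rho(f)\ge\frac rp\,\Theta_{n/p}(T)\ge\Theta_n(s).$$

Suppose next that $G$ has no nonzero central element and has even order. Choose $g$ of order 2. The subgroup $G'=\{x:[g,x]=1\}$ has index 2, and $S$ meets both of its cosets. After multiplying by a basis unitary, we may assume that the restriction $f'$ of $f$ to $G'$ has $t$ labels, with $1\le t\le s/2$.

Choose a spectral projection $E$ of $W_g$ with $Ef'\ne0$. Since $f-f'$ anticommutes with $W_g$, we have $EfE=Ef'$. Induction in $G'/\langle g\rangle$ and (7) give

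$$\rho(f)\ge\rho(Ef')\ge\tfrac12\Theta_{n/2}(t)\ge\Theta_n(s).$$

In the remaining case $|G|$ is odd and $A$ is noncommutative, and Proposition 7 gives $\rho\ge2/s$. This proves Theorem 2. □

The central step is Meshulam's argument [4, Proposition 1.3]. The even step is a coordinate-free form of the binary compression in [1].

## 5 Dense divisors and the divisor law

*Proof of Theorem 1.* Suppose $d$ is not 2-dense. Then some divisor $q<d$ satisfies $Q_d(2q)=q$. Choose a prime $p$ dividing $d/q$. The nonzero matrix $P_q(Z^{d/(qp)}-1)$ has at most $2q$ terms and rank $(1-1/p)\,d/q$. So the law fails at $s=2q$.

Now let $d$ be 2-dense. The case $s\ge d$ is clear. For $s<d$, put $Q=Q_d(s)$. The next divisor exceeds $s$ and is at most $2Q$, so $2d/s>d/Q$. By Theorem 2 and Section 3, it remains to show that $\theta_d(s)\ge d/Q$. We may assume $s\,\theta_d(s)<2d$.

Take a minimizing tuple with at most one interior index for each prime. It satisfies

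$$\prod_i\frac{r_i(p_i+1-r_i)}{p_i}\le\frac{s\,\theta_d(s)}d<2.$$

An interior index contributes at least $2(p_i-1)/p_i$, and every other index contributes 1. Two interior indices would give at least $\frac43\cdot\frac85>2$. If there is none, then $q=\prod_i r_i$ divides $d$, and $\theta_d(s)=d/q\ge d/Q$.

So suppose there is exactly one interior index, with prime $p$ and value $r$. The inequality $r(p+1-r)<2p$ forces $r=2$, $r=p-1$, or $(p,r)=(5,3)$. Write $\prod_i r_i=qr$, where $qp\mid d$. Then $\theta_d(s)=d(p+1-r)/(qp)$. It suffices to find a divisor $x$ of $d$ with

$$\frac{qp}{p+1-r}\le x\le qr,\tag{8}$$

because then $\theta_d(s)\ge d/x\ge d/Q$.

*The case $r=2$.* Let $p_0\le p$ be the least prime factor of $d/q$. Let $y$ be the divisor of $d$ immediately preceding $p_0$. Density gives $p_0/2\le y\le p_0-1$. The number $y$ is coprime to $d/q$, so it divides $q$. Then $x=qp_0/y$ divides $d$, and

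$$\frac{qp}{p-1}\le\frac{qp_0}{p_0-1}\le x\le2q.$$

*The case $r=p-1$.* Apply the preceding construction to $q'=d/(qp)$. It yields a divisor $x'\in[q'p/(p-1),\,2q']$. Then $x=d/x'$ lies in $[qp/2,\,q(p-1)]$, as required.

*The case $(p,r)=(5,3)$.* A 2-dense integer greater than 1 is even. Take $x=2q$ if $q$ is odd, and $x=5q/2$ if $q$ is even. Both choices satisfy (8). □

The table gives four values in dimensions with at least two prime factors above 7. The first three follow from Theorem 1, and the last from Theorem 2.

| $d$ | $s$ | $\lceil d/s\rceil$ | $u_d(s)$ |
|---|---|---|---|
| $858=2\cdot3\cdot11\cdot13$ | 10 | 86 | 143 |
| $858$ | 285 | 4 | 6 |
| $30030$ | 4 | 7508 | 10010 |
| $429=3\cdot11\cdot13$ | 6 | 72 | 130 |

## 6 Erasure budgets and a support gap

As in [1], we ask how many arbitrarily chosen Weyl coefficients can be erased while the rest still distinguish all complex matrices of rank at most $R$. Call the largest such number the *erasure budget* for rank $R$.

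**Corollary 8.**

1. *If $d$ is 2-dense and $R\ge1$ is an integer, the erasure budget for rank $R$ is $\min\{q:q\mid d,\ 2Rq\ge d\}-1$.*
2. *Let $d\ge2$ be arbitrary, with least prime factor $p$. The minimum support of a nonzero complex matrix of rank at most two is $d-d/p$. The erasure budget for rank one is $d-d/p-1$.*

*Proof.* The differences of matrices of rank at most $R$ are exactly the matrices of rank at most $2R$. The budget is therefore one less than the least $s$ with $u_d(s)\le2R$. Theorem 1 now gives part 1.

For $s<d$ we have $2d/s>2$. By Theorem 2, $u_d(s)\le2$ is then equivalent to $\theta_d(s)\le2$. A tuple of value 1 has $\prod_i r_i=d$. A tuple of value 2 has $\prod_i r_i=d(1-1/p_j)$ for some $j$. The least of these products is $d-d/p$. □

**Corollary 9.** *Let $d\ge2$ and let $v,w\in\mathbb C^d$ be nonzero. Suppose the short-time Fourier transform $(a,b)\mapsto\langle v,X^aZ^bw\rangle$ has more than $d$ nonzero values. Then it has at least $2d$ if $d$ is odd, and at least $3d/2$ if $d$ is even. Both bounds are attained.*

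*Proof.* Up to a common factor, these values are the Weyl coefficients of $vw^*$. A support with more than $d$ elements is not commuting, so Theorem 3 applies. The two extremal matrices in Section 3 have rank one. □

## 7 Dependencies and status

The proofs use two external theorems: Tao's uncertainty principle and the directed Brooks theorem. Both are stated in Section 2. The transfer theorems of [1] are not assumed. The results of Tenenbaum and Weingartner serve only to describe and count the 2-dense integers.

Triangular families of translates are a standard source of rank bounds; see [6, Section V], which credits Meshulam. Lemma 5 is a block version of this idea, suggested by the three-cycle minor in [1]. The manuscript [9] is known to us only through its description in [1]. No computer calculation is used, and the arguments have not been formally verified or independently refereed.

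The lower bounds were proved for every twisted group algebra of a finite abelian group. The diagonal constructions of Section 3 can be tensored over any cyclic decomposition. Theorems 1 and 2 therefore also hold for the Weyl basis of any abelian group of order $d$, including tensor products of Pauli bases.

We do not decide whether $u_d(s)=\theta_d(s)$ in general when $\theta_d(s)>\lceil2d/s\rceil$. Nor do we list all matrices with $s_W(C)\operatorname{rank}C<2d$. The erasure statements concern exact identifiability only.
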